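\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\E}[1]{\mathsf{E}\left[{#1}\right]}
\newcommand{\snorm}[1]{\left\| {#1} \right\|^2}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Heavy-Tailed Principal Component Analysis\\ via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) is usually justified by a variance computation, which is unavailable for heavy-tailed data. For vectors of the form $\vect{X}=A^{\frac12}\vect{G}$, with $A$ a positive random scalar and $\vect{G}$ an independent Gaussian vector, a theorem of Sayde, Khater, Fahs and Abou-Faycal states that the leading eigenvectors of the covariance matrix of $\vect{G}$ minimize the expected logarithmic reconstruction loss. This also follows from an earlier result of Boente, Salibi\'an Barrera and Tyler. We give a short proof that uses no extremal principle for eigenvalues and never computes the law of a competing reconstruction error. Bessel's inequality bounds any such error from below, realization by realization, by a variable distributed exactly as the PCA error. The proof covers singular covariance matrices, repeated eigenvalues and nonlinear features, and its equality case determines all the minimizers.
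\end{abstract}

\section{Introduction}
\label{sec:intro}
Principal Component Analysis (PCA), which goes back to~\cite{pearson1901,hotelling1933}, approximates a random vector by its projection on the leading eigenvectors of its covariance matrix. This choice minimizes the mean squared error, as well as other functions of the error covariance matrix~\cite{darroch1965,okamoto1968}. None of these criteria applies to data of infinite variance.

Sayde, Khater, Fahs and Abou-Faycal~\cite{sayde2026} considered superstatistical data $\vect{X}=A^{\frac12}\vect{G}$, with $\vect{G}\sim\mathcal{N}(0,\Sigma)$, under a logarithmic loss. Their main result~\cite[Thm.~2]{sayde2026} is that the best $m$ features are given by the $m$ leading eigenvectors of $\Sigma$. Their argument reduces the problem to orthogonal projections, conditions on $A$, differentiates the loss with respect to the standard deviations of the discarded coordinates, and invokes Fan's principle~\cite{fan1949}.\footnote{The last two steps need further justification. The loss depends also on the correlations of the discarded coordinates, and Fan's principle controls sums of variances rather than individual ones. For $\Sigma=\mathrm{diag}(4,3,1)$ and $m=1$, discarding the directions $(0,1,\pm1)/\sqrt2$ gives correlation $1/2$ and variances $(2,2)$, which do not dominate $(3,1)$ termwise.}

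The closest earlier work is that of Boente, Salibi\'an Barrera and Tyler~\cite{boente2014}. They showed, for elliptical distributions on a Hilbert space and without moment assumptions, that the principal subspace gives the stochastically smallest residual norm. Optimality under the logarithmic loss is a consequence. In finite dimension, the standard proof of this property, and the simplest complete one known to us, runs as follows. One reduces to the orthogonal projection on a competing subspace, and diagonalizes the covariance matrix of the Gaussian residual. The squared error becomes $A$ times a weighted sum of independent chi-squared variables. The weights are then compared with the eigenvalues of $\Sigma$ by Poincar\'e's separation theorem,\footnote{If $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\mat{N}\in\mathbb{R}^{d\times(d-m)}$ has orthonormal columns, then the $i$-th largest eigenvalue of $\mat{N}^\top\Sigma\,\mat{N}$ is at least $\lambda_{m+i}$. This fact is not used below.} which is usually derived from the Courant--Fischer min-max theorem~\cite[Ch.~4]{horn2013}. In both approaches, the decisive comparison is delegated to a theorem about eigenvalues.

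\subsubsection*{Our contributions}
The optimality result belongs to~\cite{boente2014,sayde2026}. What we offer is a more elementary proof.
\begin{itemize}
\item We compare the two errors directly, using only that $j-1$ homogeneous linear equations in $j$ unknowns have a nonzero solution, Bessel's inequality, and the rotation invariance of the standard Gaussian law. There is no reduction to projections, no second diagonalization, and no separation, min-max or trace theorem. The only eigenvalues that appear are those in the statement.
\item Since the comparison holds for each realization, its equality case identifies every minimizer, including when eigenvalues are repeated.
\end{itemize}
The devices we use are classical. The triangular orthonormal system in the proof is the one that defines the recursive residuals of linear regression~\cite{brown1975,sen1982}. Orthonormal vectors drawn from nested subspaces also occur in Wielandt's extremal principle~\cite{wielandt1955}, and summation by parts is a standard tool of majorization theory. We are not aware of an earlier proof of this theorem along these lines.

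Section~\ref{sec:pre} fixes the model and Section~\ref{sec:pf} the optimization problem. The proofs are in Section~\ref{sec:mr}, and Section~\ref{sec:conc} comments on their scope.

\paragraph*{Notations}
Bold letters are vectors, in uppercase when random, and sans-serif letters are deterministic matrices. We write $X_i$ for the $i$-th coordinate of $\vect{X}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{col}(\mat{W})$ for the column space of $\mat{W}$. Empty sums are zero.

\section{Preliminaries}
\label{sec:pre}
As in~\cite{sayde2026}, a superstatistical vector is $\vect{X}=A^{\frac12}\vect{G}\in\mathbb{R}^d$, where $A>0$ is a random variable independent of $\vect{G}\sim\mathcal{N}(0,\Sigma)$. We do not require $A$ to have a density or $\Sigma$ to be invertible.

Let $\vect{e}_1,\dots,\vect{e}_d$ be any orthonormal eigenvectors of $\Sigma$, ordered so that their eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_d\ge0$, and put $\lambda_{d+1}=0$. An orthogonal change of coordinates preserves norms, so we take these eigenvectors as the coordinate axes. Then
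\begin{equation}
\label{eq:model}
X_i=\sqrt{\lambda_i}\,Y_i,\qquad \vect{Y}=A^{\frac12}\vect{Z},
\end{equation}
where $\vect{Z}\sim\mathcal{N}(0,\mat{I}_d)$ is independent of $A$. When $\lambda_i=0$, $Z_i$ is an auxiliary independent standard Gaussian variable.

\section{Problem Formulation}
\label{sec:pf}
Fix $1\le m<d$. A generator matrix $\mat{W}\in\mathbb{R}^{d\times m}$ and a random feature vector $\vect{V}\in\mathbb{R}^m$ incur the loss
\[
L(\mat{W},\vect{V})=\E{\ln\left(1+\snorm{\vect{X}-\mat{W}\vect{V}}\right)}\in[0,\infty].
\]
The problem posed in~\cite{sayde2026} is to minimize $L$ subject to $\mat{W}^\top\mat{W}=\mat{I}_m$ and $\vect{V}=\mat{M}^\top\vect{X}$ for some $\mat{M}\in\mathbb{R}^{d\times m}$. The PCA pair $\mat{W}_*=[\vect{e}_1\ \cdots\ \vect{e}_m]$, $\vect{V}_*=\mat{W}_*^\top\vect{X}$ meets both constraints, and its squared error is
\begin{equation}
\label{eq:pcaerr}
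\snorm{\vect{X}-\mat{W}_*\vect{V}_*}=\sum_{j=m+1}^d\lambda_jY_j^2 .
\end{equation}
We show that this pair is optimal even when the constraints are dropped.

\section{Main Results}
\label{sec:mr}
Our first statement is the heavy-tailed PCA theorem.

\begin{theorem}
\label{th:main}
Let $\vect{X}=A^{\frac12}\vect{G}$ be a superstatistical vector. For every $\mat{W}\in\mathbb{R}^{d\times m}$ and every random vector $\vect{V}\in\mathbb{R}^m$,
\[
L(\mat{W},\vect{V})\ge L(\mat{W}_*,\vect{V}_*).
\]
\end{theorem}

\begin{proof}
Let $\mat{B}$ be obtained from $\mat{W}$ by dividing row $i$ by $\sqrt{\lambda_i}$ whenever $\lambda_i>0$, and set $\vect{R}=\vect{Y}-\mat{B}\vect{V}$. By~\eqref{eq:model}, the $i$-th coordinate of $\vect{X}-\mat{W}\vect{V}$ is $\sqrt{\lambda_i}\,R_i$ whenever $\lambda_i>0$.
\smallskip
\begin{itemize}
\item \textbf{A triangular orthonormal system.}
For $j=m+1,\dots,d$ in turn, choose a unit vector $\vect{u}_j\in\mathrm{span}(\vect{e}_1,\dots,\vect{e}_j)$ orthogonal to the $m$ columns of $\mat{B}$ and to $\vect{u}_{m+1},\dots,\vect{u}_{j-1}$. This is possible because we impose $j-1$ homogeneous linear equations on $j$ unknowns. The $\vect{u}_j$ are deterministic, and $\vect{u}_j^\top\vect{R}=\vect{u}_j^\top\vect{Y}$.
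\smallskip
\item \textbf{Bessel's inequality.}
The vectors $\vect{u}_j$ with $j\le k$ are orthonormal and supported on the first $k$ coordinates. Bessel's inequality for $(R_1,\dots,R_k)$ therefore gives
\[
\sum_{i=1}^kR_i^2\ \ge\sum_{j=m+1}^k(\vect{u}_j^\top\vect{Y})^2,\qquad 1\le k\le d.
\]
Multiply by $\lambda_k-\lambda_{k+1}\ge0$ and sum over $k$. The coefficients telescope, and we obtain
\begin{equation}
\label{eq:key}
\snorm{\vect{X}-\mat{W}\vect{V}}\ \ge\ \sum_{i=1}^d\lambda_iR_i^2\ \ge\sum_{j=m+1}^d\lambda_j(\vect{u}_j^\top\vect{Y})^2 .
\end{equation}
\item \textbf{Rotation invariance.}
The law of $\vect{Y}=A^{\frac12}\vect{Z}$ is invariant under orthogonal maps, so $(\vect{u}_j^\top\vect{Y})_{j>m}$ has the same law as $(Y_j)_{j>m}$. The right side of~\eqref{eq:key} is thus distributed as the PCA error~\eqref{eq:pcaerr}. Applying the increasing function $s\mapsto\ln(1+s)$ to~\eqref{eq:key} and taking expectations proves the claim.\qedhere
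\end{itemize}
\end{proof}

Inequality~\eqref{eq:key} also shows that there are no other solutions. For this the minimum must be finite, since otherwise all pairs have infinite loss. Because $\ln(1+As)\le\ln(1+A)+s$ for $s\ge0$, the minimum is finite whenever $\E{\ln(1+A)}<\infty$, as is the case for the multivariate-$t$ and sub-Gaussian $\alpha$-stable laws.

\begin{theorem}
\label{th:unique}
Assume that $L(\mat{W}_*,\vect{V}_*)<\infty$, and let $\mat{W}^\top\mat{W}=\mat{I}_m$. Then $(\mat{W},\vect{V})$ minimizes $L$ if and only if $\vect{V}=\mat{W}^\top\vect{X}$ almost surely and $\mathrm{col}(\mat{W})$ is spanned by orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_m$. In particular, the optimal subspace is unique when $\lambda_m>\lambda_{m+1}$.
\end{theorem}

\begin{proof}
Let $\mat{P}=\mat{W}\mat{W}^\top$, the orthogonal projector on $\mathrm{col}(\mat{W})$. The conditions are sufficient because $\mat{P}$ depends only on $\mathrm{col}(\mat{W})$ and Theorem~\ref{th:main} holds for every ordered eigenbasis. Conversely, let $(\mat{W},\vect{V})$ be a minimizer.
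\smallskip
\begin{itemize}
\item \textbf{The features.}
Denote by $T$ the right side of~\eqref{eq:key}, which does not depend on $\vect{V}$. By Pythagoras' theorem and~\eqref{eq:key} applied to the features $\mat{W}^\top\vect{X}$,
\[
\snorm{\vect{X}-\mat{W}\vect{V}}=\snorm{\vect{X}-\mat{P}\vect{X}}+\snorm{\vect{V}-\mat{W}^\top\vect{X}}\ge\snorm{\vect{X}-\mat{P}\vect{X}}\ge T .
\]
Since $L(\mat{W},\vect{V})=\E{\ln(1+T)}<\infty$ and the logarithm is strictly increasing, equality holds throughout almost surely. Hence $\vect{V}=\mat{W}^\top\vect{X}$ and $\snorm{\vect{X}-\mat{P}\vect{X}}=T$ almost surely.
\smallskip
\item \textbf{The subspace.}
The numbers $p_i=\snorm{\mat{P}\vect{e}_i}=\mat{P}_{ii}$ lie in $[0,1]$ and sum to $m$. Dividing $\snorm{\vect{X}-\mat{P}\vect{X}}=T$ by $A$ and taking expectations gives $\sum_{i=1}^d\lambda_i(1-p_i)=\sum_{i>m}\lambda_i$. As in classical PCA (see, e.g.,~\cite{reiss2020}), we use $\sum_{i\le m}(1-p_i)=\sum_{i>m}p_i$ to rewrite this as
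\[
\sum_{i\le m}(\lambda_i-\lambda_m)(1-p_i)+\sum_{i>m}(\lambda_m-\lambda_i)\,p_i=0 .
\]
Every term is nonnegative and must vanish. Thus $\vect{e}_i\in\mathrm{col}(\mat{W})$ if $\lambda_i>\lambda_m$, and $\vect{e}_i\perp\mathrm{col}(\mat{W})$ if $\lambda_i<\lambda_m$. The $m$-dimensional space $\mathrm{col}(\mat{W})$ is therefore the sum of the eigenspaces with eigenvalue above $\lambda_m$ and a subspace of the eigenspace of $\lambda_m$, as claimed.\qedhere
\end{itemize}
\end{proof}

\section{Conclusions}
\label{sec:conc}
The optimality of PCA for superstatistical data under the logarithmic loss comes down to~\eqref{eq:key}, a nonnegative combination of Bessel inequalities. The proof of Theorem~\ref{th:main} uses nothing about the logarithm except that it is nondecreasing, and nothing about $\vect{Y}$ except that its law is orthogonally invariant. It therefore applies unchanged to every nonnegative nondecreasing function of the error norm and to every centered elliptical distribution on $\mathbb{R}^d$. Taking the loss to be the indicator of a half-line recovers the finite-dimensional stochastic ordering of residual norms established in~\cite{boente2014}.

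\end{document}
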